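# Unknown Weights and the Limits of Supervised Learning Oracles in Contextual Semibandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a contextual semibandit, a learner shows a list of $L$ out of $K$ items in each of $T$ rounds, sees feedback on each item, and earns a reward that weights the positions by an unknown vector. Krishnamurthy, Agarwal and Dudík reduced this problem to one call of a supervised learning oracle over $N$ policies. We show how far such reductions can go. For large $K$ and $N$, their one-call regret bound can be improved by a factor of $L^{1/3}$ and no more, and their one-call baseline that ignores the feedback is optimal. Our main result concerns feedback that predicts the reward only in expectation. There, the optimal regret with $Q\ge\mathrm{poly}(K,T)$ calls is $\tilde\Theta\big(\sqrt{(1+L/\log Q)KT\log N}\big)$. Thus, although the data are i.i.d., polynomially many calls lose a factor of nearly $\sqrt L$ that exponentially many calls recover.

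## 1 Introduction

A recommender that displays a list records two kinds of signal. One is attached to each item, such as a click. The other, such as satisfaction with the page, is the quantity to be maximized. In the contextual semibandit model of Krishnamurthy, Agarwal and Dudík [16], the second signal is a weighted sum of the first, with one weight per position. The learner competes with a large policy class, which it reaches through a supervised learning oracle.

For ordinary contextual bandits with i.i.d. data, this indirect access costs at most logarithmic factors in worst-case regret [2]. Unknown weights add a new ingredient: a parameter shared by all contexts. The EELS algorithm of [16] estimates it by regressing reward on feedback and then calls the oracle once. For weights of Euclidean norm $\sqrt L$, its regret is $\tilde O(L^{2/3}T^{2/3}(K\log N)^{1/3})$. A one-call baseline that ignores the feedback has $L^{4/3}$ in place of $L^{2/3}$.

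Neither guarantee came with a lower bound. Moreover, the regression needs the reward to be linear in the *realized* feedback, while importance weighting with known weights needs linearity only in expectation. We determine how far the two guarantees can be improved and what it costs to weaken this assumption. Our bounds match when
$$K\ge L^2,\qquad \ln N\ge 12L^2\ln K. \tag{1}$$
In this regime, our contributions are as follows, with $\tilde O$ and $\tilde\Theta$ hiding powers of $\log(LT)$.

1. When linearity holds only in expectation, we find the optimal regret as a function of the number of oracle calls. The lower bound is unconditional. It allows adaptive queries, arbitrary costs on whole lists, and unlimited computation between calls.

2. In the original model, the optimal one-call regret scales as $L^{1/3}$ with feedback and as $L^{4/3}$ without it. The feedback is therefore worth a factor of order $L$.

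3. In the original model without feedback, polynomially many calls need nearly $L$ times more samples to find a good policy than enumeration does.

| Feedback | Oracle calls | Quantity | Bound | Reference |
|---|---|---|---|---|
| exact | 1 | regret | $\Theta(L^{1/3}T^{2/3}(K\log N)^{1/3})$ | Thms. 2, 4 |
| none | 1 | regret | $\Theta(L^{4/3}T^{2/3}(K\log N)^{1/3})$ | Thm. 2, [16] |
| noisy | $Q\ge\mathrm{poly}(K,T)$ | regret | $\tilde\Theta\big(\sqrt{(1+L/\log Q)KT\log N}\big)$ | Thms. 1, 3 |
| none | $Q\ge2$ | samples | $\Omega\big((1+L/\log Q)L^2K\log N/\epsilon^2\big)$ | Thm. 1 |
| none | enumeration | samples | $O(L^2K\log N/\epsilon^2)$ | Thm. 4 |

*Table 1: Results under (1), for even $L$, $T\ge KL^4\ln N$ and $Q\le N^{1/8}$. "Samples" counts the rounds needed to find an $\epsilon$-optimal policy, for small $\epsilon$.*

**Related work.** With known weights, contextual semibandits have been studied for policy classes [9, 14, 16] and for reward-function classes [19]. The lower bound of Qin and Zhang [19] restricts play to disjoint lists, so it does not apply here. The baseline without feedback comes from Swaminathan et al. [20]. The assumption that expected reward depends only on expected outcomes is standard in combinatorial bandits [7]. We know of no earlier lower bound that reflects the unknown weights.

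Oracle lower bounds are known for adversarial online learning [3, 11]. For i.i.d. data, the closest results are those of Daskalakis and Golowich [8] on multiclass learning and of Okoroafor [18] on multicalibration. In the other direction, oracles give near-optimal contextual bandit regret even against oblivious adversarial losses, if contexts are i.i.d. and can be sampled [4].

The factor $\sqrt{L/\log Q}$ also arises in estimating the diameter of a convex body by queries [6], and our algorithm uses Barvinok's tensor-power approximation of convex bodies [5]. Our lower bound rests on a probabilistic form of the trade-robustness of weighted voting games [21]. Other borrowed techniques are credited where they appear.

## 2 Preliminaries

A *ranking* $A=(A_1,\dots,A_L)$ is a tuple of distinct items from a set of size $K$. As for EELS, every ranking may be played. The class $\Pi$ contains at most $N$ maps from contexts to rankings.

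Each round draws an independent copy of $(x,y,r)$, where $x$ is a context, $y\in[0,1]^K$, and $r$ gives each ranking a reward in $[-2L,2L]$. The learner sees $x_t$ and chooses $A_t$. Write $y(A)=(y(A_1),\dots,y(A_L))$ and $f(x,A)=\mathbb E[y(A)\mid x]$. The unknown weight vector $w$ lies in $[0,1]^L$ unless stated otherwise. We consider three settings.

- **Exact feedback** is the model of [16]. Here $r(A)=\langle w,y(A)\rangle+\xi$, with $|\xi|\le1$ and $\mathbb E[\xi\mid x,y]=0$. The learner sees $y_t(A_t)$ and $r_t(A_t)$.
- **Noisy feedback** gives the same observations but assumes only that $\mathbb E[r(A)\mid x]=\langle w,f(x,A)\rangle$ for every $A$.
- **No feedback** is the model of [16] with only $r_t(A_t)$ shown.

**Example.** Suppose each search result has a relevance, which is also its click probability. If satisfaction is a weighted count of clicks, the feedback is exact. If satisfaction is a weighted sum of relevances, the feedback is noisy.

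Let $\mu_\pi=\mathbb E f(x,\pi(x))$, let $\pi^\star$ maximize $\langle w,\mu_\pi\rangle$ over $\Pi$, and let $\mathrm{Reg}(\pi)=\langle w,\mu_{\pi^\star}-\mu_\pi\rangle$. The *regret* of a learner is $\mathbb E\sum_{t\le T}[r_t(\pi^\star(x_t))-r_t(A_t)]$.

The oracle of [16] maximizes $\sum_i\langle v_i,y_i(\pi(x_i))\rangle$ over $\Pi$, given contexts $x_i$ and real vectors $v_i,y_i$. We call such a function of $\pi$, plus a constant, *linear*. Our algorithms use this oracle.

Our lower bounds allow a stronger one. It maximizes any *additive* score $F(\pi)=\sum_xc_x(\pi(x))$, where each $c_x$ is an arbitrary function of the ranking. It breaks ties lexicographically and returns the entire policy. The learner knows $\Pi$ only through the answers. Throughout, we count oracle calls and do not charge for other computation.

## 3 Lower bounds with unknown weights

In this section $L$ is even, $K\ge2L$ and $N\ge K^{12L}$. The last condition is mild, because a class that can output every ranking already has at least $K^{L/2}$ members. For a budget of $Q$ calls, define
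$$k=\max\Big\{1,\Big\lfloor\frac{L}{\ln(40Q)}\Big\rfloor\Big\},\qquad D=\begin{cases}1&\text{with exact feedback,}\\ k&\text{with noisy feedback,}\\ kL^2&\text{with no feedback.}\end{cases}$$

**Theorem 1.** *Let $1\le Q\le N^{1/8}$. There is a distribution over instances with $w\in\{0,1\}^L$ under which every learner making at most $Q$ calls has, in each of the $T$ rounds, expected regret at least*
$$\frac1{1000}\min\Big\{1,\sqrt{\frac{DK\ln N}{T}}\Big\}.$$

Summing over rounds gives worst-case regret $\Omega(\min\{T,\sqrt{DKT\ln N}\})$. The last round alone shows that outputting a policy with expected regret at most $\epsilon<1/1000$ takes $\Omega(DK\ln N/\epsilon^2)$ rounds. This holds even if the output may lie outside $\Pi$.

A learner with a single call must also decide when to make it, which leads to a larger bound.

**Theorem 2.** *Let $T\ge KL^4\ln N$. Every learner that makes at most one call, at a time of its choosing, has worst-case regret*
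$$\Omega\big(L^{\kappa}\,T^{2/3}(K\ln N)^{1/3}\big),$$
*where $\kappa=1/3$ with exact feedback, $\kappa=2/3$ with noisy feedback, and $\kappa=4/3$ with no feedback.*

The last case matches the baseline in Table 1 of [16]. The first case is matched in Section 5. The middle case shows that a one-call improvement on the EELS rate must use exactness of the feedback.

## 4 Semibandits with noisy feedback

We now give an algorithm that matches Theorem 1 with noisy feedback. It runs in epochs and maintains a linear estimate $G$ of $\mathrm{Reg}$.

Each epoch first estimates all the vectors $\mu_\pi$ from feedback. It then looks for a direction in which $w$ is still uncertain and along which some policy has a large component. It plays that policy to measure its value, and repeats. A parameter $m$ controls how many directions are tried.

**Algorithm 1.** The input is $m\in\{1,\dots,L\}$. Set
$$\rho=\sqrt{2eL/m},\qquad \iota=\ln(5\cdot2^LNT^2),\qquad \Gamma=\rho^2\big[(K+L^2)\iota+L^4\ln^3(2LT)\big].$$
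Start with $\epsilon=L$, $G=0$ and any $\pi_0\in\Pi$. While $\epsilon>\sqrt{\Gamma/T}$ and rounds remain, run the following epoch. Afterwards, play $\pi_0$.

1. *Parameters.* Set $b=1+G/\epsilon$, $\alpha=\epsilon/(60\rho)$, and
$$n=\Big\lceil\frac{256(K+L^2)\iota}{\alpha^2}\Big\rceil,\quad \eta=\sqrt{\frac{\iota}{Kn}},\quad J=L\Big\lceil4\log_2\frac L\alpha\Big\rceil,\quad\gamma=\frac\alpha{\sqrt{32J}}.$$

2. *Feature phase.* For $t=1,\dots,n$, observe $x_t$ and let $S_t$ be the multiset of this phase's contexts, including $x_t$. Compute the policy distribution $P_{S_t}$ of Lemma 8. Use Lemma 13 to draw $A_t$ with the item–position marginals of $\pi(x_t)$, $\pi\sim P_{S_t}$. With $p_t(a)$ the probability that $a\in A_t$, set
$$\hat y_t(a)=\frac{y_t(a)\mathbf 1(a\in A_t)}{p_t(a)+\eta},\qquad\hat\mu_\pi=\frac1n\sum_{t=1}^n\hat y_t(\pi(x_t)).$$

3. *Weight phase.* Start with no measurements, and repeat at most $J$ times:
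   - Given the measurements $(\phi_i,\psi_i)$ so far, let $\mathcal C=\{v\in[-1,1]^L:|\langle v,\phi_i\rangle|\le4\gamma\ \forall i\}$. Take its test set $\mathcal T$ from Lemma 10.
   - For each $v\in\pm\mathcal T$, maximize $\langle v,\hat\mu_\pi\rangle-3\alpha b(\pi)$ with the oracle. End the phase if no maximum is positive.
   - Otherwise play a policy $\pi$ with a positive value for $\lceil8L^2\ln(4LT^2)/(\gamma b(\pi))^2\rceil$ rounds. Record its average feedback and average reward, each divided by $b(\pi)$, as a measurement $(\phi,\psi)$.

4. *Update.* Choose $\hat w\in[0,1]^L$ minimizing $\max_i|\langle\hat w,\phi_i\rangle-\psi_i|$ (arbitrarily if there are no measurements). Let $\pi_0$ maximize $\langle\hat w,\hat\mu_\pi\rangle$, set $G(\pi)=\langle\hat w,\hat\mu_{\pi_0}-\hat\mu_\pi\rangle$, and halve $\epsilon$.

**Theorem 3.** *With noisy feedback, Algorithm 1 makes at most $(2eL/m)^{2m}\,\mathrm{poly}(K,T)$ oracle calls and has regret $O(\sqrt{\Gamma T})$. Under (1), this is $\tilde O\big(\sqrt{(L/m)KT\log N}\big)$.*

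If $Q$ exceeds a suitable polynomial in $K$ and $T$, we can afford $m=\min\{L,\lfloor\ln Q/(4\ln(2eL))\rfloor\}$. Together with Theorem 1, this gives the third row of Table 1.

In particular, $\sqrt{KLT\log N}$, the rate that [16] obtains for known weights, is the best rate available here with polynomially many calls, up to logarithms. With $2^{O(L)}\mathrm{poly}(K,T)$ calls it falls to $\sqrt{KT\log N}$. The gap is caused by the unknown weights: if $w$ is given, one can skip the weight phase and the analysis holds with $\rho=1$.

## 5 Semibandits with uniform exploration

The remaining upper bounds explore uniformly, as EELS does. They hold on the full Euclidean ball of weights.

**Theorem 4.** *Let $\|w\|_2\le\sqrt L$ and $K\ge2L$. Play uniformly random rankings for $n\ge K(L+\ln N)$ rounds.*

*(a) With exact feedback, one oracle call yields a policy with*
$$\mathbb E\,\mathrm{Reg}(\hat\pi)=O\Big(\sqrt{\big[(K+L^2)\ln N+KL^2\ln(eL)\big]/n}\Big).$$

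*(b) With no feedback, enumerating $\Pi$ yields a policy with $\mathbb E\,\mathrm{Reg}(\hat\pi)=O\big(L\sqrt{K(L+\ln N)/n}\big)$.*

Under (1), playing $\hat\pi$ from part (a) in the remaining rounds gives regret $O(nL+T\sqrt{K\ln N/n})$. The choice $n=\lceil(K\ln N)^{1/3}(T/L)^{2/3}\rceil$ matches Theorem 2 and improves the EELS bound by $L^{1/3}$.

Part (b) uses fewer samples than Theorem 1 permits with $Q$ calls, by a factor of order $k$. So part of the value of feedback in the original model is computational: it tells the learner which query to make.

## 6 Proof sketches

Complete proofs appear in the appendices.

**Theorems 1 and 2.** We hide one good policy among random decoys, so that the observations are independent of $w$ until this policy is found. For large $k$, the signal is too strong for a direct information-theoretic argument, so we use additivity.

Suppose that a query finds the good policy with probability $p$. Draw $k$ candidates for $(w,\pi^\star)$ from the posterior. All of them beat the decoys with probability $p^k$. Now shuffle their actions separately at every context. Their total score is unchanged, so some shuffled policy still beats the decoys. But a shuffled policy mixes $k$ nearly orthogonal signals and is hard to tell from a decoy. This forces $p\le2e^{-L/k}$.

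For Theorem 2, we add contexts at which delaying the call is expensive.

**Theorems 3 and 4.** The feature phase estimates every $\mu_\pi$ in $\ell_1$ norm. The test sets certify the remaining uncertainty in $w$ up to a factor $\rho$, and this is the only loss caused by the call budget. Theorem 4(a) sharpens the variance calculation of [16]. Theorem 4(b) estimates a rank-one matrix whose trace is the value of a policy, up to a common constant. Truncating that estimate to rank one is the step that is not additive.

## 7 Discussion

With exact feedback, the weights can be learned before any policy is known, and one oracle call finds a good policy. With noisy or absent feedback, the weights and the policy must be found together, and the oracle becomes a bottleneck. Our lower bounds concern black-box access, and their hard instances use weights that are not monotone in the position. Two questions remain:

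1. Without feedback, can enumeration achieve regret $\tilde O(L\sqrt{KT\log N})$? Theorem 4(b) gives only the corresponding sample complexity.
2. What is the optimal one-call regret with noisy feedback? We do not know whether $\kappa=2/3$ is attainable.

## A Proof of Theorem 1

### A.1 The instances

The construction has a parameter $n$, which equals $T$ for Theorem 1. Put
$$\Delta=\frac1{500}\min\Big\{1,\sqrt{\frac{DK\ln N}n}\Big\},\qquad\theta=\frac{12\Delta}L.$$

Draw independent uniform signs $s_1,s_3,\dots,s_{L-1}$, and set $s_{2i}=-s_{2i-1}$ and $w=(\mathbf 1+s)/2$. With exact feedback, instead fix one such $s$ and read $k$ as $1$ throughout.

Contexts are uniform on $\{1,\dots,5T^2\}$. Let $U$ be the uniform distribution on maps from contexts to rankings, and let $N'=N-K^L\ge N/2$. Draw $\pi^\star$ and $N'-1$ *decoys* independently from $U$. Let $\Pi_0$ be the set of constant policies, included so that every ranking is valid in the sense of [16]. Let $\Pi^-$ consist of $\Pi_0$ and the decoys, and let $\Pi=\Pi^-\cup\{\pi^\star\}$.

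Define a *reference law* on $(Z,y',y)$ as follows. The variable $Z$ is uniform on $[0,1]$. Given $Z$, the $K$ coordinates of $y'$ are independent Bernoulli$(Z)$. Independently, $y$ is uniform on $\{0,1\}^K$.

Set $\sigma_x(a)=s_\ell$ if $a=\pi^\star(x)_\ell$, and $\sigma_x(a)=0$ if $a\notin\pi^\star(x)$. At context $x$, draw $(Z,y',y)$ with the following density relative to the reference law:
$$1+\theta\sum_a\sigma_x(a)\big(y'(a)-Z\big)+\frac{2\theta}3\sum_a\sigma_x(a)\big(y(a)-\tfrac12\big).\tag{2}$$
This has mean one, and it is positive because $4\theta L/3<1$. The feedback, when shown, is $y(A)$. The reward is $\langle w,y(A)\rangle$ with exact feedback and $\langle w,y'(A)\rangle$ otherwise.

**Lemma 5.** *(a) These are valid instances. Relative to $\pi^\star(x)$, a ranking $A$ loses*
$$\Delta\Big(1-\frac2L\sum_jw_j\sigma_x(A_j)\Big)\in[0,2\Delta]\tag{3}$$
*in expected reward.*

*(b) The reference law of the observation $o$ depends on neither $A$ nor the random signs. If $\pi^\star(x)=B$, the likelihood ratio of $o$ is*
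$$\lambda(B;s)=1+\theta\sum_{j,\ell}u_js_\ell\,\mathbf 1(A_j=B_\ell),\tag{4}$$
*where $u=u(o,s)$ satisfies $\|u\|_2^2\le2Lk/D$.*

*Proof.* (a) Under the reference law, $\mathbb E[y'(a)(y'(a')-Z)]$ equals $\mathbb E[Z(1-Z)]=1/6$ if $a=a'$, and zero otherwise. The corresponding value for $y$ is $1/4$. Hence both $y(a)$ and $y'(a)$ have mean $1/2+\theta\sigma_x(a)/6$ under (2). This gives (3) and the noisy-feedback condition. Without feedback, the instance follows the model of [16] with features $y'$ and $\xi=0$.

(b) Let $W=L/2$. Under the reference law, $r'=\langle w,y'(A)\rangle$ is uniform on $\{0,\dots,W\}$ and independent of the uniform vector $y(A)$. This proves the first claim.

The likelihood ratio is the conditional expectation of (2) given $o$. For an item $a$ in a position of weight one,
$$\mathbb E[y'(a)-Z\mid r']=\frac{r'}W-\frac{r'+1}{W+2}=:g,\qquad|g|\le\frac2L.$$
For every other item this conditional expectation is zero. Put $h_j=\frac23(y(A_j)-\frac12)$. Then (4) holds with $u=h$ for exact feedback, $u=gw+h$ for noisy feedback, and $u=gw$ for no feedback. The norm bound follows from $\|h\|_2^2=L/9$ and $\|gw\|_2^2\le2/L$. ∎

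### A.2 The oracle misses the good policy

**Lemma 6.** *Let $s$ be random, and let each $P_s=\bigotimes_xP_{s,x}$ be a product distribution on policies. For independent copies $s^1,\dots,s^k$ of $s$, let $\bar P=\bigotimes_x\frac1k\sum_iP_{s^i,x}$. If $F$ is additive and $H=\{F>c\}$, then*
$$\big(\mathbb E\,P_s(H)\big)^k\le k\,\mathbb E\,\bar P(H).$$

*Proof.* Draw $\pi^i\sim P_{s^i}$ independently. For each context, draw an independent uniform permutation $\tau_x$ of $\{1,\dots,k\}$, and set $\tilde\pi^i(x)=\pi^{\tau_x(i)}(x)$. Additivity gives $\sum_iF(\tilde\pi^i)=\sum_iF(\pi^i)$. So if every $\pi^i$ lies in $H$, some $\tilde\pi^i$ does. Given $s^1,\dots,s^k$, each $\tilde\pi^i$ has law $\bar P$. A union bound completes the proof. ∎

**Lemma 7.** *Fix a sequence of at most $n$ distinct contexts and a deterministic learner making at most $Q\le N^{1/8}$ calls. The probability that some call returns a policy outside $\Pi^-$ is at most $1/10$. This holds for any fixed set $\Pi_0$.*

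*Proof.* Lexicographic order is induced by an additive score. By adding a small multiple of it to each query, we may assume that distinct policies never tie.

Consider the *shadow run*, which has the same environment but an oracle for $\Pi^-$. Let $H_i$ be the set of policies that score higher than the answer on its $i$th query. The real and shadow runs coincide unless $\pi^\star\in\bigcup_iH_i$.

*Step 1: the posterior.* Since $\sum_\ell s_\ell=0$, the ratio (4) averages to one over uniform $B$. The contexts are distinct, and the shadow actions depend only on the decoys and past observations. Averaging over $\pi^\star$ therefore shows that the shadow observations are i.i.d. from the reference law, independently of $s$ and the decoys.

Condition on the decoys and all the observations. This fixes the sets $H_i$ and leaves the law of $s$ unchanged. Given also $s$, the policy $\pi^\star$ has a product law $P_s$. Its factor at $x_t$ has density (4) relative to the uniform law, and its other factors are uniform.

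*Step 2: the sets $H_i$ are small.* Feed the learner reference observations and add a fresh policy $\pi'\sim U$ to $\Pi^-$. If $\pi'\in\bigcup_iH_i$, then $\pi'$ differs from every other member and is returned by some call. At most $Q$ of the $N'$ random members have this property, and these members are exchangeable. Thus $\mathbb E\,U(\bigcup_iH_i)\le Q/N'$. By Markov's inequality, with probability at least $19/20$,
$$U(H_i)\le20Q/N'\le N^{-3/4}\quad\text{for all }i,\tag{5}$$
where we used $N^{1/8}\ge64$.

*Step 3: $\bar P$ gives them little mass.* Let $\Xi$ have columns $s^1,\dots,s^k$. We claim that $\|\Xi\|_{\rm op}^2\le72L$ with probability at least $1-e^{-L}$. This is certain if $k=1$.

Otherwise, $\|\Xi\|_{\rm op}=\sqrt2\|\Xi'\|_{\rm op}$ for an $(L/2)\times k$ matrix $\Xi'$ of independent signs. Take $1/4$-nets of the two unit spheres, with at most $9^{3L/2}$ pairs $(v,v')$ in total. Then $\|\Xi'\|_{\rm op}\le2\max v^\top\Xi'v'$. Each pair exceeds $3\sqrt L$ with probability at most $e^{-9L/2}$, and the claim follows.

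Suppose that the norm bound holds. At $x_t$, the factor of $\bar P$ has density $1+\theta\sum_{j,\ell}M_{j\ell}\mathbf 1(A_{t,j}=B_\ell)$, where $M=\frac1k\sum_iu(o_t,s^i)(s^i)^\top$. By Lemma 5,
$$\|M\|_F^2\le\frac{\|\Xi\|_{\rm op}^2}{k^2}\sum_i\|u(o_t,s^i)\|_2^2\le\frac{144L^2}D.$$
By Lemma 12, this density has variance at most $288(\theta L)^2/(DK)\le\ln N/(4n)$. Multiplying over contexts gives $\mathbb E_U(d\bar P/dU)^2\le N^{1/4}$. Under (5), Cauchy–Schwarz then gives $\bar P(H_i)\le N^{-1/4}$.

*Step 4: conclusion.* Assume (5), and let $p_i=\mathbb E_sP_s(H_i)$. If $k=1$, then $p_i\le N^{-1/4}\le1/(20Q)$. If $k\ge2$, Lemma 6 gives
$$p_i^k\le k\big(e^{-L}+N^{-1/4}\big)\le2^ke^{-L},$$
so $p_i\le2e^{-L/k}\le1/(20Q)$. Sum over the calls and add the probability that (5) fails. ∎

### A.3 The final bound

The $T$ contexts are distinct with probability at least $9/10$. Condition on such a sequence and on the learner's random seed.

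In the shadow run, $(A_t,s)$ is independent of $\pi^\star(x_t)$, so (3) has mean $\Delta$. By Lemma 7, its mean in the real run is at least $\Delta-2\Delta/10$. Since (3) is never negative, its unconditional mean is at least $0.72\Delta\ge\Delta/2$. ∎

**Remark.** For $T\ge(KL\ln N)^2$, the noisy-feedback bound holds even if feedback and reward are independent given the context. Write (2) as $1+a+b$ and replace it by $(1+a)(1+b)$. The means are unchanged, and the $\chi^2$ divergence per round is at most $(\theta L)^4$. By Pinsker's inequality, the whole run changes by at most $10^{-3}$ in total variation, which the slack above absorbs.

## B Proof of Theorem 2

Take $Q=1$, so that $D$ is $1$, $\Theta(L)$ or $\Theta(L^3)$ in the three settings. Let $n=\lceil(DK\ln N)^{1/3}(T/L)^{2/3}\rceil$. The assumptions give $40\le DK\ln N\le n\le T$. Both $nL$ and $T\Delta$ are then of order $T^{2/3}(DLK\ln N)^{1/3}$, so it suffices to prove regret $\Omega(\min\{nL,T\Delta\})$.

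Attach an independent fair bit to each context, marking it *main* or *side*. Main contexts behave as in Appendix A. At side contexts, $\pi^\star$ and all decoys agree with a single uniformly random map $\pi^\circ$. Let $z$ be the indicator vector of the items in $\pi^\circ(x)$, and let $(y,y')$ equal $(z,0)$ or $(0,z)$ with equal probability. The instance remains valid.

At a side context, $\pi^\star$ earns the maximum possible expected reward, $L/4$. A ranking independent of $\pi^\circ(x)$ earns $(L/4)(L/K)\le L/8$. Expected losses are nonnegative everywhere, so at the cost of a factor $9/10$ we may condition on distinct context indices. The bits remain independent and fair.

Let $\tau$ be the number of rounds completed before the call, with $\tau=T$ if there is no call.

*Case 1: $\Pr(\tau\ge n)\ge1/10$.* The event $\{\tau\ge t-1\}$ is determined before the $t$th bit is drawn. The expected number of side rounds completed before the call is therefore at least
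$$\frac12\sum_{t\le n}\Pr(\tau\ge t-1)-1\ge\frac n{40}.$$
Each costs at least $L/8$ in expectation.

*Case 2: $\Pr(\tau\ge n)<1/10$.* Before the call, a side observation has a law that depends on neither the ranking nor the random signs. Indeed, $z(A)$ is exchangeable, and the law of $\langle w,z(A)\rangle$ depends only on $\sum_jw_j=L/2$. These two quantities are revealed together only with exact feedback, where $s$ is fixed.

We may thus treat the side observations as part of the learner's random seed. Side contexts also add the same score to $\pi^\star$ and to every decoy. Applying Lemma 7 with $\Pi_0=\emptyset$, the probability that $\tau<n$ and $\pi^\star$ beats all decoys is at most $1/10$.

The real and shadow runs therefore differ with probability at most $1/5$. In each shadow round, the loss from main contexts has mean $\Delta/2$ and lies in $[0,2\Delta]$. In the real run its mean is at least $\Delta/2-2\Delta/5=\Delta/10$. ∎

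## C Proof of Theorem 3

At the start of every epoch, $b$ is linear, $b\ge1$ and $b(\pi_0)=1$. We analyze an epoch conditionally on the past.

### C.1 The feature phase

For nonnegative weights $P$ on policies, write $P(a\mid x)=\sum_\pi P(\pi)\mathbf 1(a\in\pi(x))$. The next lemma is a version of the design problem in [2, 16].

**Lemma 8.** *Given a multiset $S$ of contexts, at most $1+4\ln(2/\eta)/\eta$ calls produce a distribution $P_S$, depending on the contexts only through $S$, such that $\sum_\pi P_S(\pi)b(\pi)\le2$ and*
$$V_\pi(P_S):=\hat{\mathbb E}_{x\sim S}\sum_{\ell}\frac1{P_S(\pi(x)_\ell\mid x)+\eta}\le2Kb(\pi)\quad\text{for all }\pi\in\Pi.$$

*Proof.* Over nonnegative weights on the policies found so far, minimize
$$\Phi(P)=K\sum_\pi P(\pi)b(\pi)-\hat{\mathbb E}_{x\sim S}\sum_a\ln\big(P(a\mid x)+\eta\big),$$
with a fixed tie-breaking rule. Stationarity under rescaling gives
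$$K\sum_\pi P(\pi)b(\pi)=\hat{\mathbb E}_{x\sim S}\sum_a\frac{P(a\mid x)}{P(a\mid x)+\eta}\le K.$$
Thus $P$ has mass at most one. Since $\eta\le1$, also $\Phi(P)\ge-K\ln2$.

Use the oracle to maximize $V_\pi(P)-2Kb(\pi)$. If the maximum is positive, add that policy and repeat. Since $\ln(1+u)\ge3u/4$ on $[0,1/2]$, giving it additional weight $\eta/2$ lowers $\Phi$ by at least
$$\tfrac\eta2\big(\tfrac34V_\pi(P)-Kb(\pi)\big)\ge K\eta/4.$$
The count follows from $\Phi(0)=K\ln(1/\eta)$. Finally, place the missing mass on $\pi_0$. ∎

The following proof combines implicit exploration [17], negatively correlated sampling as in [23], and the reverse-martingale argument of [1].

**Lemma 9.** *With probability at least $1-T^{-2}$, every $\pi\in\Pi$ satisfies $\|\hat\mu_\pi-\mu_\pi\|_1\le\alpha b(\pi)$.*

*Proof.* Fix $\pi$ and $v\in\{0,1\}^L$. Define
$$X_t=\langle v,\hat y_t(\pi(x_t))\rangle,\qquad Y_t=\langle v,y_t(\pi(x_t))\rangle,\qquad V_t=\sum_\ell\frac1{p_t(\pi(x_t)_\ell)+\eta}.$$

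Let $\mathcal G_t$ be generated by $S_t,x_{t+1},\dots,x_n$. Given $\mathcal G_t$, the context $x_t$ is uniform on $S_t$, and $V_{t+1},\dots,V_n$ are fixed. Lemma 8 gives $\mathbb E[V_t\mid\mathcal G_t]\le2Kb(\pi)$. As $0\le V_t\le L/\eta$,
$$\mathbb E[e^{\eta V_t/L}\mid\mathcal G_t]\le e^{4\eta Kb(\pi)/L}.$$
Apply this for $t=1,\dots,n$ in turn. By Markov's inequality, except with probability $e^{-\iota}$,
$$\sum_tV_t\le4Knb(\pi)+L\iota/\eta.\tag{6}$$

Now condition on all the pairs $(x_t,y_t)$, which makes the rankings independent. The inequalities $\ln(1+u)\ge u/(1+u)$ and $e^{-u}\le1-u+u^2/2$ give, respectively,
$$\mathbb Ee^{\eta\hat y_t(a)}\le e^{\eta y_t(a)},\qquad\mathbb Ee^{-\eta\hat y_t(a)}\le\exp\Big(-\eta y_t(a)+\frac{3\eta^2}{2(p_t(a)+\eta)}\Big).$$
The first exponential is a nonnegative combination of $1$ and $\mathbf 1(a\in A_t)$. The second is a nonnegative combination of $1$ and $\mathbf 1(a\notin A_t)$. Expanding products and using Lemma 13, we may multiply either bound over items. Hence, except with probability $2e^{-\iota}$,
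$$\Big|\sum_t(X_t-Y_t)\Big|\le\frac{3\eta}2\sum_tV_t+\frac\iota\eta.\tag{7}$$

Hoeffding's inequality gives $|\sum_tY_t-n\langle v,\mu_\pi\rangle|\le L\sqrt{n\iota/2}$, except with probability $2e^{-\iota}$. Combining this with (6), (7) and $n\ge\iota$,
$$|\langle v,\hat\mu_\pi-\mu_\pi\rangle|\le\big(7\sqrt K\,b(\pi)+3L\big)\sqrt{\iota/n}\le\alpha b(\pi)/2.$$
Take a union bound over $\pi$ and $v$, and use $\|z\|_1\le2\max_{v\in\{0,1\}^L}|\langle v,z\rangle|$. ∎

### C.2 The weight phase

**Lemma 10** (after Barvinok [5]). *Every convex body $\mathcal C\subset\mathbb R^L$ has a subset $\mathcal T$ of size at most $\rho^{4m}$ such that, for all $z$,*
$$\max_{v\in\mathcal C}|\langle v,z\rangle|\le\rho\max_{v\in\mathcal T}|\langle v,z\rangle|.$$

*Proof.* The tensors $v^{\otimes m}$ with $v\in\mathcal C$ span a space of dimension at most $\binom{L+m-1}m\le\rho^{2m}$. Apply Lemma 14 to them, evaluate at $z^{\otimes m}$, and take $2m$th roots. ∎

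The next argument is an elimination by volume, as in [13].

**Lemma 11.** *Suppose that the conclusion of Lemma 9 holds, and that each measurement of a policy $\pi$ satisfies*
$$\|\phi-\mu_\pi/b(\pi)\|_1\le\gamma,\qquad|\psi-\langle w,\mu_\pi\rangle/b(\pi)|\le\gamma.\tag{8}$$
*Then $|\langle\hat w,\hat\mu_\pi\rangle-\langle w,\mu_\pi\rangle|\le4\rho\alpha b(\pi)$ for all $\pi\in\Pi$.*

*Proof.* Suppose first that $J$ measurements are taken. Let $\lambda=\alpha^2/(2L)$ and $M_i=\lambda I+\sum_{j\le i}\phi_j\phi_j^\top$. The direction $v$ that triggers measurement $i$ satisfies
$$\langle v,\phi_i\rangle>3\alpha-\alpha-\gamma\ge\alpha,\qquad v^\top M_{i-1}v\le\lambda L+16J\gamma^2=\alpha^2.$$
So $\phi_i^\top M_{i-1}^{-1}\phi_i\ge1$, and each measurement at least doubles the determinant. Since $\|\phi_i\|_2^2\le L$, we obtain $2^J\lambda^L\le(\lambda+J)^L$.

With $h=L/\alpha\ge60$ and $u=\lceil4\log_2h\rceil$, this implies $h^4\le2^u\le1+2uh^2$, which is false. The phase therefore ends with no positive maximum.

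By (8), $w$ fits every measurement to within $2\gamma$. So does $\hat w$, and hence $\hat w-w\in\mathcal C$. Lemma 10 gives $|\langle\hat w-w,\hat\mu_\pi\rangle|\le3\rho\alpha b(\pi)$. Finally, $|\langle w,\hat\mu_\pi-\mu_\pi\rangle|\le\alpha b(\pi)$. ∎

### C.3 Regret and oracle calls

Call an epoch *accurate* if, at its start,
$$|G(\pi)-\mathrm{Reg}(\pi)|\le\tfrac12(\mathrm{Reg}(\pi)+\epsilon)\quad\text{for all }\pi\in\Pi.$$
The first epoch is accurate. Accuracy implies
$$\mathrm{Reg}(\pi)\le2\epsilon b(\pi),\qquad\epsilon b(\pi)\le\tfrac32(\mathrm{Reg}(\pi)+\epsilon),\qquad\mathrm{Reg}(\pi_0)\le\epsilon.$$

In an accurate epoch, the error in Lemma 11 is at most $(\mathrm{Reg}(\pi)+\epsilon)/10$. The largest estimated value is then within $\epsilon/10$ of the optimal value. So the new $G$ has error at most $\mathrm{Reg}(\pi)/10+\epsilon/5$, and accuracy holds at $\epsilon/2$.

By Hoeffding's inequality, each measurement violates (8) with probability at most $T^{-2}$. There are at most $T$ epochs and $T$ measurements. Failures therefore contribute $O(L)$ to the regret.

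Consider the feature phase of an accurate epoch, and let $\delta(x,\pi)=\langle w,f(x,\pi^\star(x))-f(x,\pi(x))\rangle\in[-L,L]$. Rounding preserves expected reward, and $x_t$ is uniform on $S_t$ given $S_t$. The expected regret in round $t$ is thus
$$\mathbb E\sum_\pi P_{S_t}(\pi)\,\hat{\mathbb E}_{x\sim S_t}\delta(x,\pi)\le4\epsilon+\mathbb E\max_\pi\big[\hat{\mathbb E}_{x\sim S_t}\delta(x,\pi)-\mathrm{Reg}(\pi)\big]\le4\epsilon+L\sqrt{\frac{2\ln N}t}.$$
These bounds sum to at most $5\epsilon n=O(\Gamma/\epsilon)$.

Each measurement costs at most $L+16L^2\ln(4LT^2)\epsilon/\gamma^2$. Epochs run only while $L/\alpha\le60\sqrt T$, so $J=O(L\ln(2T))$ and the weight phase also costs $O(\Gamma/\epsilon)$. The same bounds hold for an epoch cut short by the horizon.

Summing over epochs gives $O(\sqrt{\Gamma T})$. The final policy costs at most $\sqrt{\Gamma/T}$ per round.

Lastly, $1/\eta$ is polynomial in $K$ and $T$, and each weight phase makes at most $2J\rho^{4m}$ calls. This gives the stated number of calls. ∎

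## D Proof of Theorem 4

Let $\bar\mu=\mathbb E\frac1K\sum_ay(a)$.

**Part (a).** Let $\Sigma=\sum_ty_t(A_t)y_t(A_t)^\top$ and $\tilde w=(I+\Sigma)^{-1}\sum_ty_t(A_t)r_t(A_t)$. Let $\hat w$ be the projection of $\tilde w$ onto the ball of radius $\sqrt L$. Form $\hat\mu_\pi$ from the unbiased estimates $\hat y_t(a)=\frac KLy_t(a)\mathbf 1(a\in A_t)$, and let $\hat\pi$ maximize $\langle\hat w,\hat\mu_\pi\rangle$.

Let $V$ be the expected variance of $y(a)$ over a uniformly chosen item $a$. Appendices F.3 and F.5 of [16] show that $\mathbb E\Sigma\succeq nVI$ and $\|\mu_\pi-\bar\mu\mathbf 1\|_2\le\sqrt{KV}$. Therefore
$$\mathrm{Reg}(\hat\pi)\le2\sqrt{KV}\,\|\tilde w-w\|_2+2\sqrt L\max_\pi\|\hat\mu_\pi-\mu_\pi\|_2.\tag{9}$$

Conditionally on the features,
$$\mathbb E\|\tilde w-w\|_{I+\Sigma}^2\le\mathrm{tr}\big(\Sigma(I+\Sigma)^{-1}\big)+\|w\|_2^2\le2L.$$
By Lemma 15,
$$V\,\mathbb E\|\tilde w-w\|_2^2\le2L\Big(\frac2n+V\min\{1,Le^{-nV/(8L)}\}\Big)\le\frac{2L\,(2+8L\ln(eL))}n.$$
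This bounds the first term of (9).

For the second term, two given items both appear with probability at most $(L/K)^2$. For a unit vector $v$, the variable $\langle v,\hat y_t(\pi(x_t))\rangle$ therefore has second moment at most $K/L+L$. Its magnitude is at most $K/\sqrt L$. Apply Bernstein's inequality over $\Pi$ and a $1/2$-net of size $5^L$, and integrate the tail. As $n\ge K(L+\ln N)$, the second term has mean $O\big(\sqrt{(K+L^2)(L+\ln N)/n}\big)$. The claim follows because $(K+L^2)L\le2KL^2$.

**Part (b).** Let $E_t^\pi$ be the $L\times L$ matrix with entries $\mathbf 1(A_{t,j}=\pi(x_t)_\ell)-1/K$. Define
$$R=I+\frac{\mathbf 1\mathbf 1^\top}{K-L},\qquad\hat M_\pi=\frac{K-1}n\sum_tr_t(A_t)\,RE_t^\pi.$$
For uniform $A$, conditioning on $A_j=a$ gives
$$\mathbb E\Big[r(A)\Big(\mathbf 1(A_j=a)-\frac1K\Big)\,\Big|\,x,y\Big]=\frac1{K-1}\Big(w_j-\frac{\mathbf 1^\top w}K\Big)\Big(y(a)-\frac1K\sum_{a'}y(a')\Big).$$
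Since $R$ is the inverse of $I-\mathbf 1\mathbf 1^\top/K$,
$$M_\pi:=\mathbb E\hat M_\pi=w(\mu_\pi-\bar\mu\mathbf 1)^\top.$$
Its trace is the value of $\pi$ minus a constant common to all policies.

We have $\|R\|_{\rm op}\le2$. For unit vectors $u,v$, the variable $u^\top E_t^\pi v$ has mean zero and magnitude at most $2$, and by Lemma 12 its variance is at most $1/(K-1)$. Thus $u^\top\hat M_\pi v$ averages independent terms of magnitude $O(KL)$ and second moment $O(KL^2)$. Bernstein's inequality over $\Pi$ and two $1/4$-nets gives
$$\mathbb E\max_\pi\|\hat M_\pi-M_\pi\|_{\rm op}=O\big(L\sqrt{K(L+\ln N)/n}\big).$$

Let $\tilde M_\pi$ be a best approximation to $\hat M_\pi$ of rank at most one, in operator norm. Then $\tilde M_\pi-M_\pi$ has rank at most two, so
$$|\mathrm{tr}(\tilde M_\pi-M_\pi)|\le2\|\tilde M_\pi-M_\pi\|_{\rm op}\le4\|\hat M_\pi-M_\pi\|_{\rm op}.$$
Choosing $\hat\pi$ to maximize $\mathrm{tr}\,\tilde M_\pi$ proves the claim. ∎

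## E Standard Tools

Besides the Hoeffding and Bernstein inequalities, we use the following published results.

**Lemma 12** (Hoeffding [12]). *For a fixed ranking $A$, a uniform ranking $B$ and $M\in\mathbb R^{L\times L}$,*
$$\mathrm{Var}\Big(\sum_{j,\ell}M_{j\ell}\mathbf 1(A_j=B_\ell)\Big)\le\frac{\|M\|_F^2}{K-1}.$$

This follows from the variance formula for permutation statistics, with $M$ padded by zeros to size $K\times K$.

**Lemma 13** (Gandhi et al. [10]). *Given the item–position marginals of any distribution on rankings, one can sample a ranking $A$ with the same marginals such that, for every set $S$ of items,*
$$\Pr(S\subseteq A)\le\prod_{a\in S}\Pr(a\in A),\qquad\Pr(S\cap A=\emptyset)\le\prod_{a\in S}\Pr(a\notin A).$$

Their bipartite rounding preserves marginals and integer degrees, and it gives both inequalities for the edges at any one vertex. We apply it with one extra vertex that receives the $K-L$ items not shown.

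**Lemma 14** (Kiefer and Wolfowitz [15]). *A compact set $\mathcal Z$ spanning a $d$-dimensional space carries a distribution $\nu$ on at most $d(d+1)/2$ points such that $\langle z,q\rangle^2\le d\,\mathbb E_{z'\sim\nu}\langle z',q\rangle^2$ for all $z\in\mathcal Z$ and all $q$.*

**Lemma 15** (Matrix Chernoff [22]). *Let $\Sigma$ be a sum of independent positive semidefinite $L\times L$ matrices, each of norm at most $L$. If $\mathbb E\Sigma\succeq cI$ with $c>0$, then $\Pr(\lambda_{\min}(\Sigma)\le c/2)\le Le^{-c/(8L)}$.*
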